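\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{A.\arabic{asm}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf I}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\large\textsc{The Critical Mixing Rate for Empirical Risk Minimization\\ in Large-Dimensional Linear Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much serial dependence least squares can tolerate when the number of predictors $p$ is close to the sample size $T$. The predictors may be heavy-tailed and heterogeneous, and their strong mixing coefficients satisfy $\alpha(l)=O(l^{-a})$. The critical exponent is $a=\sqrt3/2$. Above it, the empirical risk minimizer attains the optimal rate $p/T$ for all $p\le(1-\varepsilon)T$, and we find the exact limit of its risk under exogenous errors. At or below it, for every limit of $p/T$ in $(1/2,1)$, there are predictors with standard Gaussian marginals whose Gram matrix is singular with probability bounded away from zero. No estimator then has uniformly bounded risk.
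\end{abstract}

\section{Introduction}

Consider dependent observations $(Y_t,X_t)$, $t=1,\dots,T$, where $Y_t$ is a scalar and $X_t\in\mathbb R^p$. The risk of the linear prediction rule $\theta\in\mathbb R^p$ and the empirical risk minimizer (ERM) are
\[
R(\theta)=\frac1T\sum_{t=1}^T\E(Y_t-X_t'\theta)^2,\qquad
\hat\theta\in\arg\min_\theta\sum_{t=1}^T(Y_t-X_t'\theta)^2 .
\]
Let $\theta^*$ minimize $R$. No model relating $Y_t$ to $X_t$ is imposed, and performance is measured by the excess risk $R(\hat\theta)-R(\theta^*)$. With independent data the optimal rate is $p/T$ (Tsybakov, 2003), and the ERM attains it under weak conditions (Lecu\'e and Mendelson, 2016).

Brownlees and Gu\dh mundsson (2021) study this problem under strong mixing, in search of large-dimensional versions of the results in White (2001). They obtain the rate $p\log(T)/T$ when $\alpha(l)\le\exp(-Kl^{b})$ and $p=O(T^{\kappa})$ for some $\kappa<b/(b+1)$, and they interpret this restriction as a trade-off between dependence and dimension. That raises the question of when dependence really reduces the number of predictors that least squares can handle.

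We answer this question for polynomial rates, $\alpha(l)=O(l^{-a})$. If $a>\sqrt3/2$, there is no reduction: the ERM attains the rate $p/T$ for all $p\le(1-\varepsilon)T$ (Theorem \ref{thm:fast}). If $a\le\sqrt3/2$, there is one: least squares can break down as soon as $p/T$ has a limit above $1/2$ (Theorem \ref{thm:slow}). Above the critical exponent we also compute the limit of the risk (Theorem \ref{thm:exact}).

Two remarks help to place these results. First, the critical exponent is not the familiar boundary $a=1$ between summable and non-summable coefficients. It is the positive root of $(2a-1)(a+\frac12)=1$, an equation that balances dependence at two time scales. Second, the breakdown is a large-dimensional phenomenon. In the counterexample, any $T^{0.7}$ consecutive observations are exactly i.i.d.\ Gaussian, so all moment and small-ball conditions hold in their strongest form.

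Three lines of work are closest to ours. The first bounds the smallest eigenvalue of a Gram matrix with independent observations (Bai and Yin, 1993; Yaskov, 2014; Koltchinskii and Mendelson, 2015). The second treats $\beta$-mixing data by coupling with independent blocks (Chen and Christensen, 2015; Banna, Merlev\`ede and Youssef, 2016; Ziemann, Tu, Pappas and Matni, 2023). Ziemann et al.\ obtain the rate $p/T$ without a correct model. They need a block length $\tau$ with $T/\tau\gtrsim p$ and $(T/\tau)\beta(\tau)$ small, which under polynomial rates keeps $p$ a power below $T$. Strong mixing offers no dimension-free coupling of this kind. The third line computes exact risks when $p$ is proportional to $T$ (Hastie, Montanari, Rosset and Tibshirani, 2022). Its extensions to time series include Atanasov, Zavatone-Veth and Pehlevan (2024), Moniri and Hassani (2024), Mallory, Huang and Austern (2025) and Lahiry and Tieplova (2026). These rely on more structure than mixing, such as Gaussianity, finite-range dependence or a linear process representation. We are not aware of an earlier result that identifies a critical mixing rate for this problem.

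Section \ref{sec:asm} lists the assumptions. Sections \ref{sec:fast} and \ref{sec:slow} treat the two sides of the critical exponent, Section \ref{sec:exact} gives the exact risk, and Section \ref{sec:end} concludes. Proofs are collected in the Appendix.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\ip AB=\tr(A'B)$, and $\preceq$ for the positive semi-definite order. The law of the data may change with $T$. The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change between occurrences.

We assume that $\E Y_t^2<\infty$ and that $\Sigma=T^{-1}\sum_t\E X_tX_t'$ is positive definite. Put
\[
Z_t=\Sigma^{-1/2}X_t,\qquad x_t=Z_t/\sqrt p,\qquad S=\sum_{t=1}^Tx_tx_t',\qquad e_t=Y_t-X_t'\theta^* .
\]
Then $R(\theta)-R(\theta^*)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2$. The coefficient $\alpha(l)$ is the supremum of $|\P(\mathcal A\cap\mathcal B)-\P(\mathcal A)\P(\mathcal B)|$ over $t$, $\mathcal A\in\sigma(X_s:s\le t)$ and $\mathcal B\in\sigma(X_s:s\ge t+l)$.

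Mixing enters the analysis of the Gram matrix only through the following inequality, whose constant does not depend on the dimension.

\begin{lemma}[Dehling and Philipp, 1982, Lemma 2.2]\label{lem:cov}
Let $\xi_1,\xi_2$ take values in a separable Hilbert space, with norms almost surely at most $b_1,b_2$. If $\xi_1$ is a function of $\{X_s:s\le t\}$ and $\xi_2$ is a function of $\{X_s:s\ge t+l\}$, then
$|\E\ip{\xi_1}{\xi_2}-\ip{\E\xi_1}{\E\xi_2}|\le10\,\alpha(l)\,b_1b_2$.
\end{lemma}

\begin{asm}[Moments]\label{a:mom}
For some $r>2$, $\|v'Z_t\|_{L_r}\le K_m$ for all $t$ and all unit vectors $v$.
\end{asm}

\begin{asm}[Dependence]\label{a:mix}
For some $a>0$, $\alpha(l)\le K_\alpha l^{-a}$ for all $l\ge1$.
\end{asm}

\begin{asm}[Number of Predictors]\label{a:p}
For some $\varepsilon>0$, $p\le(1-\varepsilon)T$.
\end{asm}

\begin{asm}[Identification]\label{a:id}
There are integers $\ell=\ell_T\to\infty$ such that, under the conditional law of $Z_t$ given $\{X_s:t-\ell\le s<t\}$, the variable $v'Z_t$ has a density bounded by $K_d$ for every unit vector $v$.
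\end{asm}

Stationarity is not assumed, and $\Sigma$ may be arbitrarily ill-conditioned. Assumption \ref{a:id} is a local small-ball condition, since $\ell$ may diverge arbitrarily slowly. Some condition on joint laws is needed. If every term of an i.i.d.\ Gaussian sequence is recorded twice, then $\alpha(2)=0$, yet $S$ is singular for $p>T/2$. Assumptions \ref{a:mom} and \ref{a:id} replace the coordinatewise moment, spherical domination and small-ball conditions of Brownlees and Gu\dh mundsson (2021). Neither set of conditions contains the other.

\section{Mixing Faster than the Critical Rate}\label{sec:fast}

The noise level of the problem is
\[
\sigma_T^2=\frac1{pT}\,\E\Big\|\sum_{t=1}^Te_tZ_t\Big\|^2 .
\]
It is bounded if the coordinates of $e_tZ_t$ are serially uncorrelated with mean zero and bounded variances. By Davydov's inequality, it is also bounded if they have bounded $r$-th moments and the mixing coefficients of $(Y_t,X_t)$ satisfy $\sum_l\alpha(l)^{1-2/r}<\infty$.

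\begin{thm}\label{thm:fast}
Let Assumptions \ref{a:mom}--\ref{a:id} hold with $a>\sqrt3/2$. There are $c,C>0$, depending only on the constants in the assumptions, such that for all large $T$
\[
\P\Big(\lambda_{\min}\Big(\frac1T\sum_{t=1}^TZ_tZ_t'\Big)\ge c\Big)\ge1-T^{-c}.
\]
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta-T^{-c}$,
\[
R(\hat\theta)\le R(\theta^*)+\frac{C\sigma_T^2}{\delta}\,\frac pT .
\]
\end{thm}

This has the form of the i.i.d.\ bound of Lecu\'e and Mendelson (2016, Corollary 1.2). In particular, under the classical summability condition on the scores stated above, $p=o(T)$ is enough for the excess risk to vanish at the optimal rate.

We now outline the proof. Cut the sample into blocks of $m=p^\mu$ dates, separated by slightly shorter gaps. After truncation, the Gram matrix $B_i$ of block $i$ has Frobenius norm $O(\sqrt m)$. We apply Lemma \ref{lem:cov} at two scales. Applied to each of the $p/m$ matrices $B_i$, it controls statistics that are linear in the $B_i$, with total error about $(p/m)\sqrt m\,\alpha(m)$. Applied to the sum of the tensors $B_i\otimes B_i$ over a long window, it controls their quadratic variation, with error about $\sqrt{pm}\,\alpha(p)$. Both errors vanish if
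\begin{equation}\label{eq:mu}
\frac1{a+1/2}<\mu<2a-1,
\end{equation}
and such a $\mu$ exists exactly when $a>\sqrt3/2$.

These estimates lead to two propositions. The first says that few eigenvalues are small. The second says that a short stretch of new data removes most of the remaining ones. In both, Assumptions \ref{a:mom}, \ref{a:mix} and \ref{a:id} hold with $a>\sqrt3/2$, we have $\varepsilon T\le p\le(1-\varepsilon)T$, and $T$ is large.

\begin{prop}\label{p:few}
There are $\lambda,\eta>0$ such that, with probability at least $1-p^{-\eta}$, the matrix $S$ has at most $p^{1-\eta}$ eigenvalues below $\lambda$.
\end{prop}

\begin{prop}\label{p:reduce}
For each $\eta>0$ there is $\zeta>0$ with the following property. Given $\varepsilon'>0$ and $\lambda\in(0,1]$, there is $\lambda'\in(0,1]$ such that, whenever $1\le k\le p^{1-\eta}$, $t+2\varepsilon'T\le T$, and $S_0\succeq0$ is a function of $X_1,\dots,X_t$, the following event has probability at most $p^{-\zeta}$: the matrix $S_0$ has at most $k$ eigenvalues below $\lambda$, and $S_0+\sum_{t<s\le t+2\varepsilon'T}x_sx_s'$ has more than $kp^{-\zeta}$ eigenvalues below $\lambda'$.
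\end{prop}

Several devices in the proofs are borrowed. The recursive blocking follows Merlev\`ede, Peligrad and Rio (2009). Interpolating a resolvent so that it is nearly a martingale is in the spirit of von Soosten and Warzel (2019). Solving a matrix equation by holomorphic iteration follows Helton, Rashidi Far and Speicher (2007).

\section{Mixing at the Critical Rate}\label{sec:slow}

\begin{thm}\label{thm:slow}
Let $p/T\to\gamma\in(1/2,1)$. There are $K_\alpha,c>0$, depending only on $\gamma$, such that for all large $T$ there is a sequence $X_1,\dots,X_T$ with these properties:
\begin{enumerate}
\item[(i)] any $\lceil T^{0.7}\rceil$ consecutive terms are i.i.d.\ $N(0,\Id)$;
\item[(ii)] $\alpha(l)\le K_\alpha l^{-\sqrt3/2}$ for all $l\ge1$;
\item[(iii)] $\sum_tX_tX_t'$ is singular with probability at least $c$.
\end{enumerate}
If $\gamma>3/4$, the sequence $X_1,\dots,X_T$ can be taken to be stationary. If $Y_t=X_t'\theta^*+e_t$ with i.i.d.\ $N(0,1)$ errors independent of the predictors, then every estimator $\tilde\theta$ satisfies
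\[
\sup_{\theta^*}\P\big(R(\tilde\theta)-R(\theta^*)>K\big)\ge c/2\qquad\text{for every }K>0 .
\]
\end{thm}

This example satisfies Assumptions \ref{a:mom}--\ref{a:id} for every $a\le\sqrt3/2$, and $\sigma_T^2=1$. So for each $\gamma\in(1/2,1)$, the conclusion of Theorem \ref{thm:fast} follows from those assumptions if and only if $a>\sqrt3/2$.

The construction hides a direction $v$ in both halves of the sample. Moving outward from the middle, each half stays orthogonal to $v$ until a randomly placed group of $m$ observations brings $v$ into its span. With probability bounded away from zero this happens in neither half, and the design is singular. The location of the group is drawn so that its effect offsets, on average, the absence of $v$ from the other observations. What remains is dependence of order $(pm)^{-1/2}$ at long lags and of order $(m/p)l^{-1/2}$ at lags $l\le m$. The two terms match the two inequalities in \eqref{eq:mu}. We estimate them through the spectrum of the spherical Radon transform, a tool that Klartag and Regev (2011) used in communication complexity.

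\section{Additional Results}\label{sec:exact}

\paragraph{The exact risk.}
For a set of dates $J$, let $U_J$ be the matrix with columns $x_t$, $t\in J$. For $A\succeq0$ define
\[
S_J=U_JU_J',\qquad N_J(A)=U_J(\Id+U_J'AU_J)^{-1}U_J',\qquad M_J(A)=\E N_J(A).
\]
Decreasing $\ell$ preserves Assumption \ref{a:id}, so we take $\ell\le\log T$. Cover the sample, up to a final remainder, with \emph{short blocks} of $\ell$ consecutive dates separated by $\lceil\sqrt\ell\rceil$ unused dates. Let $M(A)$ be the sum of $M_J(A)$ over the short blocks.

\begin{thm}\label{thm:exact}
Let Assumptions \ref{a:mom}--\ref{a:id} hold with $a>\sqrt3/2$, and let $p/T\to\gamma\in(0,1)$. Suppose that the $e_t$ are i.i.d.\ and independent of the predictors, with mean zero, variance $\sigma^2$ and a bounded fourth moment. For large $T$ the equation $M(\Omega)=\Omega^{-1}$ has a unique positive definite solution, and
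\[
R(\hat\theta)-R(\theta^*)=\sigma^2\,\frac{\tr\Omega}{p}+o_P(1).
\]
\end{thm}

The limit involves only the laws of $\ell$ consecutive predictor vectors, where $\ell$ diverges as slowly as we like. The example in Theorem \ref{thm:slow} has the same such laws as an i.i.d.\ Gaussian sequence. Hence $a>\sqrt3/2$ is also necessary here when $\gamma>1/2$.

\paragraph{A closed form.}
Let $f$ be a bounded positive spectral density, and let $\varphi(k)=(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\omega}f(\omega)\,d\omega$.

\begin{cor}\label{cor}
In Theorem \ref{thm:exact}, suppose that $\E Z_tZ_{t+k}'=\varphi(k)\Id$, and that $\sup_t\E|p^{-1}Z_t'Z_{t+k}-\varphi(k)|\to0$ for each fixed $k\ge0$. Then $R(\hat\theta)-R(\theta^*)\to\sigma^2\rho$ in probability, where $\rho$ solves
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\rho f(\omega)}{1+\rho f(\omega)}\,d\omega=\gamma .
\]
For $f\equiv1$ the limit is $\sigma^2\gamma/(1-\gamma)$.
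\end{cor}

\section{Conclusion}\label{sec:end}

Under polynomial strong mixing, least squares can be relied on for every ratio $p/T<1$ if and only if the mixing exponent exceeds $\sqrt3/2$. Two questions remain open. We do not determine the largest admissible ratio $p/T$ when $a\le\sqrt3/2$; Theorem \ref{thm:slow} shows only that it is at most $1/2$. Also, the exact risk is derived for exogenous errors, whereas the oracle inequality allows misspecification.

\appendix
\section{Proofs}

The following conventions apply in both appendices, except in the proof of Theorem \ref{thm:slow} and in Proposition \ref{b:sphere}. Assumptions \ref{a:mom}, \ref{a:mix} and \ref{a:id} hold, without loss of generality with $\sqrt3/2<a<1$ and $r\le4$. Also $T$ is large and, apart from the reduction that opens the next proof, $\varepsilon T\le p\le(1-\varepsilon)T$. The propositions use only the bounds that the assumptions place on $Z_t$, so they apply to subsamples.

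For every $v$,
\begin{equation}\label{eq:var}
v'N_J(A)v=\max_y\big\{2y'U_J'v-\|y\|^2-y'U_J'AU_Jy\big\}.
\end{equation}
Hence $N_J(A)$ increases with $J$ and decreases with $A$, and $0\preceq N_J(A)\preceq S_J$. Also $N_J(tA)\succeq N_J(A)/t$ for $t\ge1$. Assumption \ref{a:mom} gives
\begin{equation}\label{eq:mom}
\|v'S_Jv\|_{L_{r/2}}\le K_m^2|J|/p\qquad(\|v\|=1).
\end{equation}

\paragraph{Long blocks.}
By \eqref{eq:mu} we can fix $0<\mu'<\mu<1$ with
\begin{equation}\label{eq:mumu}
\mu/2+a\mu'>1,\qquad \mu<2a-1 .
\end{equation}
A \emph{long block} is a union of $\lceil p^\mu/\ell\rceil$ consecutive short blocks. Between long blocks we skip $\lceil p^{\mu'}/\ell\rceil$ short blocks. On a stretch of at least $cp$ dates this produces long blocks $I_1,\dots,I_n$, which omit $o(p)$ dates. Each has $m\asymp p^\mu$ dates. Put $h=m/p$, so that $nh\asymp1$.

For a constant $L\ge1$ define
\begin{gather*}
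W_i=U_{I_i}(\Id+U_{I_i}'U_{I_i}/L)^{-1/2},\qquad B_i=W_iW_i',\\
N_i(A)=W_i(\Id+W_i'AW_i)^{-1}W_i'=N_{I_i}(A+\Id/L).
\end{gather*}
Then $B_i\preceq S_{I_i}$, $\|B_i\|\le L$, $\operatorname{rank}B_i\le m$ and $\E B_i\preceq Ch\Id$. For symmetric $D$ we have $\|W_i'DW_i\|_F^2\le L\ip{D^2}{B_i}$. So the nonnegative quadratic form
\[
q_i(D)=\E\|W_i'DW_i\|_F^2\qquad(D\text{ deterministic})
\]
satisfies $q_i(D)\le Ch\|D\|_F^2$. For random $D$, the symbol $q_i(D)$ means this function evaluated at $D$.

The $\sigma$-field $\F_0$ is either trivial or generated by predictors dated at least $cp$ before $I_1$. Let $\F_i$ be generated by $\F_0$ and the first $i$ long blocks. Suppose that $H$ is $\F_{i-1}$-measurable with $\|H\|_F\le b$, and that $\Gamma$ is a function of block $I_i$ with $0\preceq\Gamma\preceq B_i$. Lemma \ref{lem:cov} and the first inequality in \eqref{eq:mumu} give
\begin{equation}\label{eq:first}
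|\E\ip{H}{\Gamma-\E\Gamma}|\le Cb\sqrt m\,p^{-a\mu'}\le Cbhp^{-c}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
We may assume $\varepsilon<1/3$. Append independent standard Gaussian coordinates to $Z_t$ until its dimension is $\lfloor(1-\varepsilon)T\rfloor$. This leaves $\alpha(l)$ unchanged, preserves Assumptions \ref{a:mom} and \ref{a:id} with larger constants, and cannot increase the smallest eigenvalue of $\sum_tZ_tZ_t'$. So for the first claim we may take $p=\lfloor(1-\varepsilon)T\rfloor$.

Apply Proposition \ref{p:few} to the first $\lceil(1-\varepsilon/2)T\rceil$ dates, with $\varepsilon/2$ in place of $\varepsilon$. Let $\eta$ be the resulting exponent and take $\zeta$ from Proposition \ref{p:reduce}. Put $K=\lceil1/\zeta\rceil$ and $\varepsilon'=\varepsilon/(8K)$. Apply Proposition \ref{p:reduce} to successive stretches of the remaining dates, with $k=p^{1-\eta},p^{1-\eta-\zeta},\dots$. After at most $K$ steps the bound on the number of small eigenvalues falls below one. Thus $\lambda_{\min}(S)\ge c$ outside an event of probability at most $p^{-\eta}+Kp^{-\zeta}$. This proves the first claim.

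Return to the original predictors. On the event in the first claim, the normal equations give
\[
R(\hat\theta)-R(\theta^*)=\Big\|\Big(\sum_tZ_tZ_t'\Big)^{-1}\sum_te_tZ_t\Big\|^2\le\frac1{c^2T^2}\Big\|\sum_te_tZ_t\Big\|^2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:few}]
Take $\delta=1$ in Proposition \ref{b:holo}, and let $L$, $\lambda$ and $u$ be as given there. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\sum_iB_i$, and put $F(z)=\E\sum_j(z+\lambda_j)^{-1}$.

The function $(F-u)/p$ is holomorphic on $\operatorname{Re}z>0$ and bounded by $C$ on $|z-2|\le3/2$. By Proposition \ref{b:bulk} its modulus is at most $Cp^{-c}$ on the segment $[1,3]$. The two-constants theorem extends this bound, with a smaller $c$, to the disc $|z-2|\le1$. By Cauchy's estimates, every Taylor coefficient of $F-u$ at $z=2$ has modulus at most $Cp^{1-c}$.

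Since $|u|\le Cp$ on $|z-2|<2+\lambda$, the $d$-th coefficient of $u$ has modulus at most $Cp(2+\lambda)^{-d}$. The $d$-th coefficient of $F$ is $(-1)^d\,\E\sum_j(2+\lambda_j)^{-d-1}$. As $\lambda\le1$, it follows that
\[
\E\,\#\{j:\lambda_j\le\lambda/2\}\le Cp\Big[\Big(\frac{2+\lambda/2}{2+\lambda}\Big)^d+3^dp^{-c}\Big].
\]
For $d=\lfloor c'\log p\rfloor$ with $c'$ small, the right side is at most $p^{1-2\eta}$ for some $\eta>0$. Now use Markov's inequality and $S\succeq\sum_iB_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:reduce}]
Let $P$ be the spectral projector of $S_0$ for the eigenvalues below $\lambda$, and replace it by zero if its rank exceeds $k$. Form long blocks with $L=1$ on the second half of the new dates, and let $\F_0=\sigma(X_1,\dots,X_t)$. Put
\[
G_i=\Big(\Id+\sum_{j\le i}B_j\Big)^{-1},\qquad V_i=G_{i-1}P,\qquad D_i=V_iV_i' .
\]
The matrix $D_i$ is $\F_{i-1}$-measurable, with $0\preceq D_i\preceq\Id$ and $\tr D_i\le k$. Woodbury's identity gives $G_{i-1}-G_i=G_{i-1}N_i(G_{i-1})G_{i-1}$, and $B_i/2\preceq N_i(G_{i-1})\preceq B_i$. Therefore
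\begin{equation}\label{eq:sand}
\tfrac12V_i'B_iV_i\preceq P(G_{i-1}-G_i)P\preceq V_i'B_iV_i .
\end{equation}
For $i<j$ we have $0\preceq G_{i-1}-G_{j-1}\preceq\Id$, so \eqref{eq:sand} and \eqref{eq:first} give
\[
\E\|D_i-D_j\|_F^2\le4\,\E\tr P(G_{i-1}-G_{j-1})\le4\sum_{s=i}^{j-1}\E\ip{D_s}{B_s}\le Ckh(j-i).
\]
Propositions \ref{b:deloc} and \ref{b:quad} now yield
\[
\sum_i\E\|V_i'B_iV_i\|_F^2=\sum_i\E\|W_i'D_iW_i\|_F^2\le Ckp^{-c}.
\]

Let $\Gamma_j=\sum_{i\le j}V_i'(B_i-\E B_i)V_i$. Summing \eqref{eq:sand} shows that $-CP\preceq\Gamma_j\preceq2P$, so $\|\Gamma_j\|_F\le C\sqrt k$. Expand $\|\Gamma_n\|_F^2$, and apply \eqref{eq:first} to the cross terms with $H=V_i\Gamma_{i-1}V_i'$. This gives
\[
\E\|\Gamma_n\|_F^2\le Ckp^{-c}+Cnh^2k+C\sqrt k\,p^{-c}\le Ckp^{-3\zeta},
\]
where $\zeta>0$ depends only on $a$, $r$ and $\eta$.

By Propositions \ref{b:add} and \ref{b:fix}(i), $\E B_i=M_{I_i}(\Id)\succeq ch\Id$. Let $v$ be a unit vector in the range of $P$. If $v'G_nv\ge1/2$, then $\|V_iv\|\ge v'G_{i-1}v\ge1/2$ for all $i$. In that case \eqref{eq:sand} gives
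\[
2v'(\Id-G_n)v\ge c_1+v'\Gamma_nv
\]
for a constant $c_1\in(0,1]$. Let $\mathcal V$ be the span of the eigenvectors of $\Gamma_n$ in the range of $P$ with eigenvalue at least $-c_1/2$. Every unit vector $v\in\mathcal V$ satisfies $v'(\Id-G_n)v\ge c_1/4$, whether or not $v'G_nv\ge1/2$. The codimension of $\mathcal V$ in the range of $P$ is at most $4\|\Gamma_n\|_F^2/c_1^2$. This is at most $kp^{-\zeta}$ with probability at least $1-p^{-\zeta}$.

Finally, suppose that $S_0$ has at most $k$ eigenvalues below $\lambda$. Let $w=v+y$ with $v\in\mathcal V$ and $Py=0$. Since $0\preceq\Id-G_n\preceq\Id$ and $\Id-G_n\preceq\sum_iB_i$,
\[
w'\Big(S_0+\sum_iB_i\Big)w\ge\lambda\|y\|^2+\frac\lambda2\Big(\frac12v'(\Id-G_n)v-\|y\|^2\Big)\ge\frac{\lambda c_1}{16}\|w\|^2 .
\]
The min-max principle proves the claim with $\lambda'=\lambda c_1/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
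Let $m=\lceil p^{\sqrt3-1}\rceil$. Choose $b\in[m,2m)$ so that $p-b=nm$ for an integer $n$, and let $w=\lceil T/2\rceil$. Since $\gamma>1/2$, there is $\delta>0$ such that, for large $T$,
\begin{equation}\label{eq:room}
b+w\le(1-\delta)p .
\end{equation}

\textbf{1. Construction.} Let $Z^0=(Z^0_1,\dots,Z^0_b)$ and $Z^+=(Z^+_1,\dots,Z^+_{nm})$ consist of i.i.d.\ $N(0,\Id)$ vectors. Apply Gram--Schmidt orthogonalization to $Z^0$ followed by $Z^+$. Let $E_i$ be the span of the orthonormal vectors produced by $Z^+_{(i-1)m+1},\dots,Z^+_{im}$. Draw $\kappa$ uniformly from $\{1,\dots,n\}$, independently of these vectors, and draw $v$ uniformly from the unit sphere of $E_\kappa$. Given $(Z^0,v)$, let $(Z^-,\kappa^-)$ be a conditionally independent copy of $(Z^+,\kappa)$. The predictors are the first $T$ terms of
\begin{equation}\label{eq:seq}
Z^-_w,\dots,Z^-_1,\ Z^0_1,\dots,Z^0_b,\ Z^+_1,\dots,Z^+_w .
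\end{equation}
Each of $(Z^0,Z^+)$ and $(Z^0,Z^-)$ is i.i.d.\ Gaussian. So are any $b+1$ consecutive terms of \eqref{eq:seq}, which proves (i).

Given $Z^0$ and $\kappa$, rotation invariance makes $v$ uniform on the unit sphere orthogonal to $Z^0$. Hence $\kappa$ is independent of $(Z^0,v)$, and so $\kappa$ and $\kappa^-$ are independent. By \eqref{eq:room}, both exceed $\lceil w/m\rceil$ with probability at least $\delta^2/4$. In that event $v$ is orthogonal to every term of \eqref{eq:seq}, which proves (iii).

\textbf{2. Mixing.} We show that the sequence \eqref{eq:seq} satisfies
\begin{equation}\label{eq:alpha}
\alpha(l)\le C(pm)^{-1/2}+C\frac mp\,l^{-1/2}\,\mathbf 1\{l\le m\}.
\end{equation}
This implies (ii). Indeed, only lags $l\le Cp$ matter, $(pm)^{-1/2}\le p^{-\sqrt3/2}$, and $m^{(\sqrt3+1)/2}\le Cp$.

Let $\mathcal A$ depend on the terms up to position $t$, and let $\mathcal B$ depend on the terms from position $t+l$ on. Write $\bar f(E)$ for the average of a function $f$ over the unit sphere of a subspace $E$.

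Suppose first that the terms up to $t$ include all of $Z^0$, together with $Z^+_1,\dots,Z^+_u$ for some $0\le u<w$. Let $\mathcal G=\sigma(Z^0,Z^+_1,\dots,Z^+_u)$. Integrating out $Z^-$ gives $\P(\mathcal A\mid Z^0,Z^+,\kappa,v)=f(v)$, where $f$ is a $\mathcal G$-measurable function with values in $[0,1]$. Hence
\[
\P(\mathcal A\cap\mathcal B)-\P(\mathcal A)\P(\mathcal B)=\E\Big[\big(\mathbf 1_{\mathcal B}-\P(\mathcal B)\big)\frac1n\sum_{i=1}^n\bar f(E_i)\Big].
\]
The event $\mathcal B$ is independent of $\mathcal G$, so $\mathcal G$-measurable terms contribute nothing.

Put $j=\lfloor u/m\rfloor+1$ and $k=jm-u\in[1,m]$. Let $E\subset E_j$ be spanned by the orthonormal vectors produced by $Z^+_{u+1},\dots,Z^+_{jm}$. Given $\mathcal G$, it is a uniformly distributed $k$-dimensional subspace of a fixed space of dimension $p-b-u\ge\delta p$. Its complement in that space is $E^\perp=E_{j+1}\oplus\dots\oplus E_n$. The terms with $i<j$ are $\mathcal G$-measurable, and the others add up to
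\begin{equation}\label{eq:three}
\frac1n\bar f(E_j)+\frac{n-j}n\bar f(E^\perp)+\frac1n\sum_{i>j}\big(\bar f(E_i)-\bar f(E^\perp)\big).
\end{equation}
Condition on $\mathcal G'=\sigma(Z^0,Z^+_1,\dots,Z^+_{jm})$. Proposition \ref{b:sphere}(ii) then bounds the $L_2$ norm of the last term by $C(pm)^{-1/2}$.

The first two terms in \eqref{eq:three} are $\mathcal G'$-measurable. If $l>k$, then $\mathcal B$ is independent of $\mathcal G'$, and they contribute nothing. Suppose that $l\le k$. The complement of $E$ in $E_j$ is $\mathcal G$-measurable. Averaging over the component in that complement shows that $\bar f(E_j)=\bar g(E)$ for a $\mathcal G$-measurable function $g$ with values in $[0,1]$. By Proposition \ref{b:sphere}(i), the standard deviations of the first two terms given $\mathcal G$ are at most $1/(n\sqrt k)$ and $C\sqrt k/p$. Both are at most $C(m/p)l^{-1/2}$. This proves \eqref{eq:alpha} in the first case.

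The case in which the terms from $t+l$ on include all of $Z^0$ is symmetric. In the remaining case, $\mathcal A$ depends only on $Z^-$ and part of $Z^0$, while $\mathcal B$ depends only on $Z^+$ and a disjoint part of $Z^0$. Then $\P(\mathcal A\mid Z^0)$ and $\P(\mathcal B\mid Z^0)$ are independent. Given $Z^0$, the covariance of $\mathbf 1_{\mathcal A}$ and $\mathbf 1_{\mathcal B}$ equals that of $n^{-1}\sum_i\bar f(E_i)$ and $\mathbf 1_{\mathcal B}$, where $f(v)=\P(\mathcal A\mid Z^0,v)$. By Proposition \ref{b:sphere}(ii), it is at most $C(pm)^{-1/2}$ in absolute value.

\textbf{3. Stationarity.} If $\gamma>3/4$, take instead $b\in[T/2,T/2+m)$ with $m$ dividing $p-b$, and $w=\lceil(1/4+\delta)T\rceil$. For small $\delta$, \eqref{eq:room} still holds, and \eqref{eq:seq} has between $(1+2\delta)T$ and $2T$ terms. Start \eqref{eq:seq} at an independent date $\tau$, uniform on $\{-2T,\dots,T\}$. Fill all other dates with independent $N(0,\Id)$ vectors, and retain the dates $1,\dots,T$.

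For any window within these dates, each placement of \eqref{eq:seq} that overlaps the window has probability $1/(3T+1)$. So the law of the window does not depend on its location. Given $\tau$, property (i) and the bound \eqref{eq:alpha} hold. One of the events $\mathcal A,\mathcal B$ involves at most $T/2\le b$ consecutive dates, so its probability given $\tau$ is constant. Hence \eqref{eq:alpha} also holds unconditionally. Finally, \eqref{eq:seq} covers the whole sample with probability at least $\delta/2$, which gives (iii).

\textbf{4. Risk.} Here $\Sigma=\Id$. Draw $\theta^*$ from $N(0,s^2\Id)$. When the design is singular, choose a unit null vector $y$ as a function of the predictors. Given the data, $y'\theta^*$ is still $N(0,s^2)$. So $\|\tilde\theta-\theta^*\|^2\le K$ has conditional probability at most $\sqrt K/s$. Take $s=2\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
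Proposition \ref{b:fix} gives existence and uniqueness of $\Omega$. The excess risk is a quadratic form in the errors. On the event $\lambda_{\min}(S)\ge c$, its mean given the predictors is $\sigma^2\tr(S^{-1})/p$ and its variance is at most $C\tr(S^{-2})/p^2\le C/p$. By Theorem \ref{thm:fast}, it suffices to show that $\tr S^{-1}=\tr\Omega+o_P(p)$.

Fix $z,\delta\in(0,1]$, and take $L\ge1/\delta$ and $\bar G=\bar G(z)$ from Proposition \ref{b:holo}. The constants $c,C$ in this proof do not depend on $z$, $\delta$ or $L$. On the event above,
\begin{equation}\label{eq:e1}
|\tr S^{-1}-\tr(z\Id+S)^{-1}|\le Czp .
\end{equation}
An eigenvalue $\lambda$ of $S_{I_i}$ corresponds to the eigenvalue $\lambda^2/(L+\lambda)$ of $S_{I_i}-B_i$. Separate the eigenvalues $\lambda$ above and below $\sqrt L$. This writes $S-\sum_iB_i$ as a sum of two positive semi-definite matrices, one of rank at most $o(p)+\tr S/\sqrt L$ and one of trace at most $\tr S/\sqrt L$. Since $\E\tr S\le Cp$, Proposition \ref{b:bulk} gives
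\begin{equation}\label{eq:e2}
\E|\tr(z\Id+S)^{-1}-\tr\bar G|\le Cp\sqrt\delta/z^2+o(p).
\end{equation}

Let $A=(1+\delta)\Omega$, so that $\bar G\preceq A$, and let $\psi$ and $\Psi$ be as in Proposition \ref{b:fix}. The function $x/(1+x)$ is concave, so by pinching $\tr\bar GN_J(\bar G)$ is subadditive in $J$. Multiplying \eqref{eq:gbar} by $\bar G$ and taking traces therefore gives $p\le Czp+\psi(\bar G)$. On the other hand, concavity of $\psi$ gives
\[
\psi(\bar G)\le\psi(A)-\ip{\Psi(A)}{A-\bar G}\le(1+\delta)p-c\tr(A-\bar G).
\]
Hence $|\tr\bar G-\tr\Omega|\le C(\delta+z)p$. Combine this with \eqref{eq:e1} and \eqref{eq:e2}, and let $T\to\infty$, then $\delta\to0$, then $z\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\Gamma$ be the $\ell\times\ell$ matrix with entries $\varphi(i-j)$. Choose $\ell$ to diverge so slowly that $\E\|U_J'U_J-\Gamma\|\to0$ uniformly over the short blocks. By \eqref{eq:mom}, the variables $(p/\ell)\|U_J'v\|^2$ are uniformly integrable. So for fixed $s>0$, uniformly over short blocks and unit vectors $v$,
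\[
v'M_J(s\Id)v=\E\,v'U_J(\Id+s\Gamma)^{-1}U_J'v+o(\ell/p)=p^{-1}\tr\Gamma(\Id+s\Gamma)^{-1}+o(\ell/p).
\]
By Szeg\H o's theorem, $sM(s\Id)-(2\pi\gamma)^{-1}\big(\int sf/(1+sf)\big)\Id\to0$ in operator norm. Apply Proposition \ref{b:fix}(iii) with $s$ on either side of $\rho$. It follows that $\|\Omega-\rho\Id\|\to0$.
\end{proof}

\section{Auxiliary Results}
\setcounter{prop}{0}
\renewcommand{\theprop}{B.\arabic{prop}}

\begin{prop}\label{b:add}
Let $J_1<\dots<J_q$ be sets of $d$ dates each, with consecutive sets at distance at least $s\ge4$. Let $J$ be their union. For every deterministic $A\succeq0$,
\[
M_J(A)\succeq\sum_{j=1}^qM_{J_j}(A)-C\Big(s^{-c}+\|A\|\frac{qd}p\Big)\frac{qd}p\,\Id .
\]
\end{prop}

\begin{proof}
Let $q\ge2$ and $u=qd/p$. Delete $\lfloor\sqrt{q/s}\rfloor$ sets from the middle. This leaves two nonempty groups, each of at most $2q/3$ sets, at distance at least $\sqrt{qs}$. Call their unions $H_1$ and $H_2$. By \eqref{eq:mom}, the deleted sets contribute at most $Cu(qs)^{-1/2}\Id$ to the sum in the statement.

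Fix a unit vector $v$, and let $y_i$ be the maximizer in \eqref{eq:var} for $H_i$. It satisfies
\[
\|y_i\|^2+\|A^{1/2}U_{H_i}y_i\|^2=v'N_{H_i}(A)v\le v'S_{H_i}v .
\]
For $\Lambda\ge1$ put $\chi_i=\mathbf 1\{v'S_{H_i}v\le\Lambda u\}$ and $\xi_i=\chi_iA^{1/2}U_{H_i}y_i$. Inserting $(\chi_1y_1,0,\chi_2y_2)$ into \eqref{eq:var} gives
\[
v'N_J(A)v\ge\chi_1v'N_{H_1}(A)v+\chi_2v'N_{H_2}(A)v-2\xi_1'\xi_2 .
\]
By \eqref{eq:mom}, dropping the factors $\chi_i$ changes the expectation by at most $C\Lambda^{1-r/2}u$. We have $\|\xi_i\|^2\le\Lambda u$. Also $\|\E\xi_i\|\le C\|A\|^{1/2}u$, by the Cauchy--Schwarz inequality and \eqref{eq:mom}. Lemma \ref{lem:cov} with $\Lambda=(qs)^{a/4}$ now yields
\[
M_J(A)\succeq M_{H_1}(A)+M_{H_2}(A)-Cu\big((qs)^{-c}+\|A\|u\big)\Id .
\]
Repeat the splitting within each group, and share the loss at each split equally among the sets being split. The groups that contain a given set shrink geometrically, so its total share is at most $C(d/p)(s^{-c}+\|A\|qd/p)$.
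\end{proof}

\begin{prop}\label{b:fix}
Define $\psi(A)=\tr AM(A)$ and $\Psi(A)=\sum_J\E\,U_J(\Id+U_J'AU_J)^{-2}U_J'$, where the sum is over the short blocks.
\begin{enumerate}
\item[(i)] For each $\kappa>0$ there is $c_\kappa>0$ such that $M_J(A)\succeq c_\kappa(\ell/p)\Id$ for every short block $J$, whenever $\tr A\le\kappa p$ and $0\preceq A\preceq\sqrt p\,\Id$.
\item[(ii)] The function $\psi$ is concave with gradient $\Psi$, and $\frac{d}{dt}[tM(tA)]=\Psi(tA)\succ0$. If $\|A\|\le C$, then $\Psi(A)\succeq c\Id$.
\item[(iii)] If $A_1,A_2\succ0$, $M(A_1)\succeq A_1^{-1}$ and $M(A_2)\preceq A_2^{-1}$, then $A_2\preceq A_1$.
\item[(iv)] There is a unique $\Omega\succ0$ with $M(\Omega)=\Omega^{-1}$, and $c\Id\preceq\Omega\preceq C\Id$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For a unit vector $v$, each of the events $|v'Z_t|\ge1/(8K_d)$ and $x_t'Ax_t\le4K_m^2\kappa$ has probability at least $3/4$. Hence
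\[
v'M_{\{t\}}(A)v=\E\frac{(v'x_t)^2}{1+x_t'Ax_t}\ge\frac cp ,
\]
with $c$ depending on $\kappa$. Keep every $s$-th date of $J$, and apply Proposition \ref{b:add} with $d=1$ and a sufficiently large constant $s$.

(ii) We have $\psi(A)=\sum_J\E\tr[\Id-(\Id+U_J'AU_J)^{-1}]$, which is concave. The two derivatives follow by direct differentiation. The Cauchy--Schwarz inequality gives $(v'M(A)v)^2\le v'\Psi(A)v\cdot v'(\E S)v$. The lower bounds follow from $M(A)\succ0$, part (i) and \eqref{eq:mom}.

(iii) Let $t$ be the smallest number with $A_2\preceq tA_1$. If $t>1$, then (ii) gives
\[
A_2^{-1}\succeq M(A_2)\succeq M(tA_1)\succ M(A_1)/t\succeq(tA_1)^{-1},
\]
which contradicts the minimality of $t$.

(iv) Uniqueness follows from (iii). For existence, we first show that a large constant $\kappa$ can be chosen so that
\begin{equation}\label{eq:psi}
\psi(A)>p\quad\text{whenever }\tr A=\kappa p\text{ and }0\preceq A\preceq\sqrt p\,\Id .
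\end{equation}
Let $J$ be a short block. By Gram--Schmidt orthogonalization, $\det(U_J'AU_J)=\prod_{t\in J}x_t'A_tx_t$, where $A_t\succeq0$ depends only on earlier dates in $J$ and $\tr A_t\ge\kappa p-\ell\sqrt p\ge\kappa p/2$. Assumption \ref{a:id} bounds the conditional mean of $\log(v'Z_t)^2$ from below, uniformly over unit vectors $v$. Diagonalizing $A_t$ and using concavity of the logarithm gives $\E\log(x_t'A_tx_t/\kappa)\ge-C$, with $C$ independent of $\kappa$.

The eigenvalues $\nu_j$ of $U_J'AU_J/\kappa$ thus satisfy $\E\sum_j\log\nu_j\ge-C\ell$ and $\E\sum_j\nu_j\le K_m^2\ell$. It follows that $\E\sum_j(\log\nu_j)_-\le C\ell$. Splitting at $\nu_j=\kappa^{-1/2}$ gives
\[
\E\sum_j\frac1{1+\kappa\nu_j}\le\ell\Big(\kappa^{-1/2}+\frac C{\log\kappa}\Big).
\]
The short blocks contain $(1-o(1))T$ dates, so $\psi(A)\ge(1-o(1))T(1-\kappa^{-1/2}-C/\log\kappa)$. Since $p\le(1-\varepsilon)T$, this proves \eqref{eq:psi}.

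Let $\mathcal K=\{A:0\preceq A\preceq\Id/c_\kappa,\ \tr A\le\kappa p\}$. By (i), $M(A)\succeq c_\kappa\Id$ on $\mathcal K$. The map $A\mapsto tM(A)^{-1}$, with $t=\min\{1,\kappa p/\tr M(A)^{-1}\}$, sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $\Omega$. If $t<1$ there, then $\tr\Omega=\kappa p$ and $\psi(\Omega)=tp$, contrary to \eqref{eq:psi}. So $\Omega=M(\Omega)^{-1}$. Finally, $M(\Omega)\preceq\E S\preceq C\Id$ gives $\Omega\succeq c\Id$.
\end{proof}

\begin{prop}\label{b:deloc}
For each $\eta>0$ there is $c>0$, depending only on $\eta,a,r$, such that $q_i(D)\le Chkp^{-c}$ whenever $0\preceq D\preceq\Id$ and $\tr D\le k\le p^{1-\eta}$.
\end{prop}

\begin{proof}
We may assume $\eta\le\mu$. Let $\phi(x)=x^2/(1+x)$. The eigenvalues of $W_i'DW_i$ are at most $L$, and they are dominated by those of $U_{I_i}'DU_{I_i}$. Therefore
\[
q_i(D)\le(1+L)\,\E\tr\phi(U_{I_i}'DU_{I_i})=(1+L)\tr D\big(\E S_{I_i}-M_{I_i}(D)\big).
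\]
Divide the dates of $I_i$ into runs $J_j$ of $d=\lceil p^{\eta/2}\rceil$ dates, separated by $\lceil\sqrt d\rceil$ dates. By Proposition \ref{b:add} and \eqref{eq:mom}, the last trace is at most
\[
\sum_j\E\tr\phi(U_{J_j}'DU_{J_j})+Chk\,(d^{-c}+d/m+h).
\]
We have $\phi(x)\le x^{r/2}$, and $\|\tr DS_{J_j}\|_{L_{r/2}}\le Cdk/p$ by \eqref{eq:mom}. So the sum is at most $C(m/d)(dk/p)^{r/2}=Chk(dk/p)^{r/2-1}$. Since $dk/p\le2p^{-\eta/2}$, the claim follows.
\end{proof}

\begin{prop}\label{b:quad}
Let $k\ge1$. Let $D_i$ be symmetric and $\F_{i-1}$-measurable, with
\[
\|D_i\|\le C,\qquad\|D_i\|_F^2\le Ck,\qquad\E\|D_i-D_j\|_F^2\le Ckh|i-j| .
\]
There is $c>0$, depending only on $a,r$, such that for every $j\le n$
\[
\sum_{i\le j}\E\|W_i'D_iW_i\|_F^2\le4\sum_{i\le j}\E q_i(D_i)+Ckp^{-c}.
\]
\end{prop}

\begin{proof}
Let $\vartheta=p^{-\nu}$ for a small $\nu>0$, so that $\vartheta\ge h$, and let $b=\lceil\vartheta/h\rceil$. Divide $\{1,\dots,j\}$ into at most $C/\vartheta$ windows of $b$ indices, the last possibly shorter. For a given window, let $D$ be the value of $D_i$ at the first index of the previous window, or $D_1$ if there is no previous window. Then $D$ depends only on dates at least $\vartheta p$ before the window. Sums below run over the window.

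\textbf{1. Freezing.} We have $\E\|D_i-D\|_F^2\le Ck\vartheta$. Hence, using \eqref{eq:first} in the first line,
\begin{align*}
\E\|W_i'D_iW_i\|_F^2&\le2\E\|W_i'DW_i\|_F^2+2L\E\ip{(D_i-D)^2}{B_i}\\
&\le2\E\|W_i'DW_i\|_F^2+Chk(\vartheta+p^{-c}),\\
\E q_i(D)&\le2\E q_i(D_i)+Chk\vartheta .
\end{align*}

\textbf{2. A quadratic test.} Let $\Xi$ be the tensor with entries $\Xi_{stuv}=\sum_i(B_i)_{tu}(B_i)_{vs}$. Then
\[
\sum_i\|W_i'DW_i\|_F^2=\ip{D\otimes D}{\Xi},\qquad\|\Xi\|^2=\sum_{i,i'}\ip{B_i}{B_{i'}}^2,
\]
where the norm is the Euclidean norm of the entries. We have $0\le\ip{B_i}{B_{i'}}\le L^2m$. For $i\ne i'$, \eqref{eq:first} gives $\E\ip{B_i}{B_{i'}}\le Chm$. Thus $\E\|\Xi\|^2\le Cbm^2$. Since $bm^2/\vartheta\le2pm$, the event $\mathcal E=\{\|\Xi\|^2\le2pm\}$ satisfies $\P(\mathcal E^c)\le C\vartheta$.

The quantity $\ip{D\otimes D}{\Xi}$ is nonnegative for every symmetric $D$ and every realization of $\Xi$. So Lemma \ref{lem:cov} gives
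\[
\E\ip{D\otimes D}{\mathbf 1_{\mathcal E}\Xi}\le\sum_i\E q_i(D)+Ck(\vartheta p)^{-a}\sqrt{pm}.
\]

\textbf{3. The exceptional event.} We have $\ip{D\otimes D}{\mathbf 1_{\mathcal E^c}\Xi}\le L\ip{D^2}{\mathbf 1_{\mathcal E^c}\sum_iB_i}$. H\"older's inequality and \eqref{eq:mom} give $\|\E\mathbf 1_{\mathcal E^c}\sum_iB_i\|\le C\vartheta^{2-2/r}$. For small $\nu$ we have $\vartheta p\ge p^{\mu'}$. By Lemma \ref{lem:cov}, the expected contribution of $\mathcal E^c$ is therefore at most
\[
Ck\vartheta^{2-2/r}+C\sqrt k\,b\sqrt m\,p^{-a\mu'}\le Ck\vartheta(\vartheta^{1-2/r}+p^{-c}).
\]

Summing over the windows, the total error is at most
\[
Ck\big(\vartheta^{1-2/r}+p^{-c}+\vartheta^{-1-a}p^{(1+\mu)/2-a}\big).
\]
By the second inequality in \eqref{eq:mumu}, this is at most $Ckp^{-c}$ when $\nu$ is small.
\end{proof}

\begin{prop}\label{b:holo}
Let $\delta\in(0,1]$, and form long blocks on the whole sample. There are $L\ge1/\delta$ and $\lambda\in(0,1]$ such that the following holds for large $T$. For each $z>0$ there is a matrix $0\prec\bar G(z)\preceq(1+\delta)\Omega$ with
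\begin{equation}\label{eq:gbar}
\bar G(z)^{-1}=z\Id+\sum_i\E N_i(\bar G(z)).
\end{equation}
Moreover, $\tr\bar G(z)$ extends to a holomorphic function $u$ on $\operatorname{Re}z>-\lambda$ with $|u|\le Cp$.
\end{prop}

\begin{proof}
Put $A=(1+\delta)\Omega$. Proposition \ref{b:fix}(ii) gives $M(A)\succeq A^{-1}+c\delta\Id$. Proposition \ref{b:add} gives $\sum_iM_{I_i}(A)\succeq M(A)-o(1)\Id$. Since $A+\Id/L\preceq(1+C/L)A$, we have $N_i(A)\succeq N_{I_i}(A)/(1+C/L)$. Taking $L$ to be a large multiple of $1/\delta$, we obtain
\[
\sum_i\E N_i(A)\succeq A^{-1}+\lambda\Id
\]
for some $\lambda\in(0,1]$.

For a complex matrix $H$, let $\operatorname{Re}H$ denote its Hermitian part. If $\operatorname{Re}H\succ0$, then $\operatorname{Re}(H^{-1})\preceq(\operatorname{Re}H)^{-1}$. Extend $N_i$ to such matrices through the identity $N_i(H^{-1})=B_i-B_i(H+B_i)^{-1}B_i$. It follows that $\operatorname{Re}H\succeq A^{-1}$ implies $\operatorname{Re}N_i(H^{-1})\succeq N_i(A)$.

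Define $H_0=A^{-1}$ and $H_{j+1}(z)=z\Id+\sum_i\E N_i(H_j(z)^{-1})$. By induction, on $\operatorname{Re}z>-\lambda$ each $H_j$ is holomorphic with $\operatorname{Re}H_j\succeq A^{-1}$. In particular, $|\tr H_j^{-1}|\le Cp$. For real $z>-\lambda$ the recursion is order preserving and $H_1\succeq H_0$. So $H_j(z)$ increases, and it is bounded above by $z\Id+\E S$. Let $\bar G(z)$ be the inverse of its limit. Vitali's theorem gives the holomorphic extension.
\end{proof}

\begin{prop}\label{b:bulk}
Let $\bar G=\bar G(z)$ be as in Proposition \ref{b:holo}. Uniformly for $z$ in compact subsets of $(0,\infty)$,
\[
\E\Big|\tr\Big(z\Id+\sum_iB_i\Big)^{-1}-\tr\bar G\Big|\le Cp^{1-c}.
\]
\end{prop}

\begin{proof}
Let $\bar N_i=\E N_i(\bar G)$, so that $0\preceq\bar N_i\preceq Ch\Id$. Define
\[
G_i=\Big(z\Id+\sum_{j\le i}B_j+\sum_{j>i}\bar N_j\Big)^{-1},\qquad Q_i=(G_i^{-1}-B_i)^{-1},\qquad D_i=G_{i-1}-\bar G .
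\]
Then $D_1=0$, and our goal is to bound $\tr D_{n+1}$. Both $Q_i$ and $D_i$ are $\F_{i-1}$-measurable, and all these matrices have norm at most $1/z$. We have
\[
G_i=Q_i-Q_iN_i(Q_i)Q_i,\qquad G_{i-1}=Q_i-Q_i\bar N_iQ_i+O(h^2),
\]
where $O(\cdot)$ refers to the operator norm. So the increment $\Delta_i=D_{i+1}-D_i$ is
\begin{equation}\label{eq:inc}
\Delta_i=-Q_i\big(N_i(\bar G)-\bar N_i\big)Q_i+Q_i\big(N_i(\bar G)-N_i(Q_i)\big)Q_i+O(h^2).
\end{equation}
The resolvent identity and $Q_i-\bar G=D_i+O(h)$ give, for any symmetric $H$,
\begin{equation}\label{eq:nonlin}
|\ip H{N_i(\bar G)-N_i(Q_i)}|\le\|W_i'HW_i\|_F\big(\|W_i'D_iW_i\|_F+Ch\sqrt m\big).
\end{equation}
Each $\Delta_i$ has trace norm at most $Cm$. Hence $\|D_i-D_j\|_F^2\le Cm|i-j|$, and Proposition \ref{b:quad} applies with $k=p$.

\textbf{1. A Gronwall argument.} Put $\Phi_i(D)=\sum_{j>i}q_j(D)=\ip D{\mathcal L_iD}$. Here $\mathcal L_i$ is a deterministic positive semi-definite operator on symmetric matrices, with norm at most $C$. In particular, $\|\mathcal L_iD\|_F^2\le C\Phi_i(D)$. We have
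\[
\Phi_i(D_{i+1})=\Phi_{i-1}(D_i)-q_i(D_i)+2\ip{\mathcal L_iD_i}{\Delta_i}+\Phi_i(\Delta_i).
\]
The matrix $-\Delta_i$ is the sum of an $O(h)$ matrix and a bounded positive semi-definite matrix of rank at most $m$. So Proposition \ref{b:deloc} gives $\Phi_i(\Delta_i)\le Ch^2p+Cmp^{-c}\le Chp^{1-c}$.

For the inner product, put $H_i=Q_i(\mathcal L_iD_i)Q_i$. This matrix is $\F_{i-1}$-measurable, with $\|H_i\|_F^2\le C\Phi_{i-1}(D_i)\le Cp$. By \eqref{eq:first}, the first term of \eqref{eq:inc} contributes at most $Chp^{1-c}$ in expectation. The $O(h^2)$ term contributes at most $Ch^2p$. By \eqref{eq:nonlin}, the middle term contributes at most
\[
\tfrac18\|W_i'D_iW_i\|_F^2+C\|W_i'H_iW_i\|_F^2+Ch^2m .
\]
Another application of \eqref{eq:first} gives
\[
\E\|W_i'H_iW_i\|_F^2\le L\E\ip{H_i^2}{B_i}\le Ch\,\E\Phi_{i-1}(D_i)+Chp^{1-c}.
\]
Sum over $i\le j$ and use Proposition \ref{b:quad}. For every $j\le n$ we obtain
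\[
\E\Phi_j(D_{j+1})+\frac12\sum_{i\le j}\E q_i(D_i)\le Ch\sum_{i\le j}\E\Phi_{i-1}(D_i)+Cp^{1-c}.
\]
Since $nh\le C$, Gronwall's inequality bounds both terms on the left by $Cp^{1-c}$. Applying Proposition \ref{b:quad} once more,
\begin{equation}\label{eq:small}
\sum_i\E\|W_i'D_iW_i\|_F^2\le Cp^{1-c}.
\end{equation}

\textbf{2. The trace.} Take traces in \eqref{eq:inc} and sum over $i$. The $O(h^2)$ terms contribute at most $Cm$. For the middle terms, use \eqref{eq:nonlin} with $H=Q_i^2$, for which $\|W_i'HW_i\|_F\le C\sqrt m$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, their expected absolute values add up to at most $C\sqrt{nm\,p^{1-c}}+Cm$.

It remains to bound $\sum_i\xi_i$, where $\xi_i=\ip{Q_i^2}{N_i(\bar G)-\bar N_i}$ satisfies $|\xi_i|\le Cm$. Apply \eqref{eq:first} with $H=(\sum_{j<i}\xi_j)Q_i^2$, whose Frobenius norm is at most $Cp^{3/2}$. This gives $\E(\sum_i\xi_i)^2\le Cnm^2+Cp^{3/2}\le Cp^{2-c}$, which completes the proof.
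\end{proof}

\begin{prop}\label{b:sphere}
Let $d\ge3$, and let $f$ be a measurable function from the unit sphere of $\mathbb R^d$ to $[0,1]$.
\begin{enumerate}
\item[(i)] If $E$ is a uniformly distributed subspace of dimension $k$, then $\operatorname{Var}\bar f(E)\le\frac{d-k}{k(d-1)}$.
\item[(ii)] If $d=nm$ and $E_1,\dots,E_n$ is a uniformly distributed orthogonal decomposition into subspaces of dimension $m$, then $\operatorname{Var}\big(n^{-1}\sum_i\bar f(E_i)\big)\le7/(dm)$.
\end{enumerate}
In both cases the mean is $\bar f(\mathbb R^d)$.
\end{prop}

\begin{proof}
Given the subspaces, draw $y$ and $\tilde y$ independently and uniformly, from the unit sphere of $E$ in case (i) and from the union of the unit spheres of the $E_i$ in case (ii). The law of $(y,\tilde y)$ is rotation invariant, which gives the mean. By the Funk--Hecke formula, the variance in question is
\[
\operatorname{Cov}(f(y),f(\tilde y))=\sum_{j\ge1}\|f_j\|_{L_2}^2\,\E P_j(y'\tilde y).
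\]
Here $f_j$ is the spherical harmonic component of $f$ of degree $j$, and $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. The odd degrees vanish by symmetry, and $\sum_j\|f_j\|_{L_2}^2\le1$.

For even degrees, $P_{2j}(t)={}_2F_1(-j,\,j+\frac d2-1;\,\frac{d-1}2;\,1-t^2)$. In case (i), $1-(y'\tilde y)^2$ has the $\operatorname{Beta}(\frac{k-1}2,\frac12)$ law, interpreted as a point mass at zero if $k=1$. Integrating term by term and applying the Pfaff--Saalsch\"utz identity gives
\[
\E P_{2j}(y'\tilde y)=\beta_j(k):=\prod_{i=0}^{j-1}\frac{(2i+1)(d-k+2i)}{(k+2i)(d-1+2i)} .
\]
Each factor is at most one, so $\beta_j(k)\le\beta_1(k)$. This proves (i).

In case (ii), the two points lie in the same subspace with probability $1/n$, and otherwise they are orthogonal. Hence
\[
\E P_{2j}(y'\tilde y)=\frac{\beta_j(m)}n+\Big(1-\frac1n\Big)(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{d-1+2i}.
\]
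For $j=1$ the two terms cancel exactly. For $j\ge2$ the first is at most $3/(nm^2)$, and the second has modulus at most $3/(d^2-1)$. Their sum is at most $7/(dm)$.
\end{proof}

\end{document}
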